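\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Which DNS Cache Lifetimes Let Anycast Load Management Converge at Every Gain?\\ An Exact Criterion in the Fluid Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anycast-based Content Distribution Network (CDN) steers its load through DNS answers, and each answer stays in a cache for its time-to-live (TTL). The control loop therefore has a long delay, for which the usual remedy is a small gain. This delay is unusual, however, because the operator chooses its distribution. In this paper, we determine exactly which distributions remove the limit on the gain. We use a fluid model with constant demand in which caching is the only delay. Call a TTL law of finite mean \emph{safe} if it has a nonincreasing density that is not a staircase with steps of equal width. In the first half of the paper, we let every node use its own safe law. We show that the dual algorithm of Sinha \emph{et al.}, with strongly convex offloading costs, converges to the optimum on every network, from every initial state and at every step size. Their greedy heuristic approaches its set of rest points at every gain whenever the correlation matrix is reversible. In the second half, we prove the converse. For any law that is not safe, both algorithms have periodic orbits on some symmetric CDN whose nodes use rescaled copies of that law (with node-dependent gains for the heuristic). The self-correlations can be arbitrarily close to one. For some laws these orbits coexist with an equilibrium that is linearly stable at every gain. For a subclass of the safe laws that includes the exponential, we also allow measurement lags in the dual algorithm and obtain a step-size bound that does not depend on the length of the TTLs.
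\end{abstract}

\section{Introduction}

A Content Distribution Network serves users from nearby proxies and falls back on a distant data center when the proxies are full. When the proxies share an anycast address, Internet routing decides which proxy a user reaches. In systems such as FastRoute \cite{fastroute}, the operator's remaining lever is the DNS: a server next to each proxy answers a query with either the anycast address or the address of the next layer.

Sinha, Mani, Liu, Flavel and Maltz \cite{sinha} gave a mathematical model of this architecture. They derived an optimal dual algorithm, studied the greedy heuristic used in production, and showed that the heuristic never oscillates on two nodes. In their model a DNS decision acts instantly. They left open the effect of delayed feedback, and the extension of their two-node theorem to larger networks.

A major source of delay in DNS-based control is caching \cite{pang}. A resolver reuses an answer until its TTL expires, so the present load reflects decisions taken up to a TTL ago. Both algorithms of \cite{sinha} integrate the observed excess load, and a delayed integrator tends to oscillate. Convergence results for related algorithms accordingly bound the gain in terms of the delay. This is so for local results \cite{johari,paganini,bmw} and for global ones \cite{low,papa}, including a recent time-average guarantee for a large-scale load balancer \cite{dlb}. Delay-independent results such as \cite{ying} restrict the response and price functions instead.

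A DNS server, however, writes the TTL into each answer, and it may draw that number at random. This suggests a different question. \emph{Which TTL distributions make the gain irrelevant to convergence?} Since the nodes are autonomous, we ask for an answer that holds on every network and lets each node scale its TTLs as it likes.

The closest earlier work concerns the scalar equation $\dot u(t)=-\int k(s)\varphi(u(t-s))\,ds$. Levin and Nohel \cite{levin} proved convergence for decreasing convex kernels $k$, with periodic solutions in an exceptional linear case. Convexity was later relaxed to strict forms of positive definiteness \cite{nohel,gls}, which is essentially what the linearized equation requires. In our model $k$ is the tail of the TTL law, so $k$ is convex exactly when the TTL has a nonincreasing density. We show that on networks this relaxation is impossible, and that convexity is necessary.

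Our positive results combine two known ideas. One is the rearrangement inequality for monotone maps behind the multipliers of \cite{willems,zames}. The other is passivity between the derivatives of signals, as used for population games in \cite{fox}. The converse needs a new construction. General converse passivity theorems \cite{khong} may use an arbitrary passive environment, whereas we may only use more nodes of the same kind, joined by a nearly diagonal stochastic matrix. Non-exponential revision times were studied in \cite{kara}, where Erlang clocks preserve convergence in potential games with static payoffs. With integrated prices we find that they do not. Timer jitter is also a standard cure for synchronization \cite{floyd}. That is a different effect, since our resolvers are fully desynchronized from the start.

The contributions of this paper are as follows:
\begin{itemize}
\item In Section \ref{sec:model}, we add DNS caching to the fluid model of \cite{sinha} and define the safe TTL laws.
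\item In Section \ref{sec:dual}, we show that safe laws make the dual algorithm converge globally at every step size, for strongly convex offloading costs. For a subclass of these laws we also allow lags at the proxies, and bound the step size independently of the length of the TTLs.
\item In Section \ref{sec:greedy}, we show that safe laws rule out oscillation of the greedy heuristic on any number of nodes, provided that the correlation matrix is reversible. This hypothesis cannot be dropped.
\item In Section \ref{sec:converse}, we prove that every other law fails, for both algorithms, once the nodes may rescale it. This gives the exact criterion, Corollary \ref{cor:main}. We also show that linearization cannot detect it.
\end{itemize}

\section{System Model}\label{sec:model}

\emph{Nodes and layers:} We follow \cite{sinha}. The primary layer has $N$ nodes. Node $j$ has a proxy of capacity $T_j>0$ and a DNS server whose answers govern traffic of constant rate $A_j>0$. At time $t$ this server returns the anycast address with probability $x_j(t)$, and otherwise offloads to the data center. A fraction $C_{ji}\ge0$ of the traffic that it admits reaches proxy $i$, where $\sum_iC_{ji}=1$. The matrix $\bm C$ is the \emph{correlation matrix}, and $C_{ii}$ is the \emph{self-correlation} of node $i$.

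\emph{Caching:} An answer from node $j$ is kept for a random time $L_j>0$, independent of the answer, with mean $m_j<\infty$. The resolver then asks again. We take the fluid limit of many small resolvers whose queries form stationary renewal processes. The age of a cached answer then has density $\PP(L_j>s)/m_j$. Hence the fraction of the traffic of node $j$ that is admitted at time $t$ is
\begin{equation}\label{eq:z}
z_j(t)=\frac1{m_j}\int_0^\infty x_j(t-s)\,\PP(L_j>s)\,ds .
\end{equation}
This function is Lipschitz, and almost everywhere
\begin{equation}\label{eq:zdot}
m_j\dot z_j(t)=x_j(t)-\E\,x_j(t-L_j).
\end{equation}
The past decisions $x_j(t)$, $t<0$, are arbitrary measurable functions with feasible values. They are part of the initial state.

\emph{Input-output equations:} The load on proxy $i$ is
\begin{equation}\label{eq:S}
S_i(t)=\sum_{j=1}^NC_{ji}A_jz_j(t),
\end{equation}
and the proxy is \emph{overloaded} when $S_i(t)>T_i$. Setting $z_j=x_j$ recovers the model of \cite{sinha}.

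\emph{Safe TTL laws:} By Khinchine's theorem \cite[Sec.~V.9]{feller}, a positive random variable $L$ has a nonincreasing density $f$ on $(0,\infty)$ if and only if it has the law of $UZ$, where $U$ is uniform on $(0,1)$ and $Z>0$ is independent of $U$. In that case $\PP(Z\in dr)=-r\,df(r)$.

\begin{definition}
A TTL $L$ of finite mean is \emph{safe} if it has the law of $UZ$ and there is no $r>0$ with $Z\in r\mathbb N$ almost surely. Equivalently, $L$ has a nonincreasing density, and for no $r>0$ is this density constant on every interval $(kr,(k+1)r)$, $k\ge0$.
\end{definition}

Safety is unchanged when $L$ is multiplied by a positive constant. Exponential laws are safe, and a fixed TTL is not.

\section{The Dual Algorithm with Caching}\label{sec:dual}

\subsection{Mathematical Formulation}
It costs nothing to let each DNS server choose among several layers or addresses. We therefore consider the problem
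\begin{equation}\label{eq:P}
\begin{aligned}
\text{minimize }\ &\textstyle\sum_ig_i(S_i)+\sum_jh_j(x_j)\\
\text{subject to }\ &\textstyle\sum_jB_jx_j\le\bm S,\quad \bm0\le\bm S\le\bm T,\quad x_j\in X_j,
\end{aligned}
\end{equation}
under the following standing assumptions. Each $X_j$ is a compact convex subset of a Euclidean space, and $B_j$ is a real matrix. Each $h_j$ is continuous and $(1/\ell_j)$-strongly convex on $X_j$. Each $g_i$ is closed, convex, nondecreasing and finite on $[0,T_i)$. Finally, $\sum_jB_j\bar x_j<\bm T$ for some $\bar x_j\in X_j$. The optimal $\bm x^*$ is then unique.

The problem of \cite{sinha} is the case $X_j=[0,1]$ and $B_j=A_j(C_{j1},\dots,C_{jN})^T$. The costs used there satisfy our assumptions. They are the queueing cost $g_i(S)=\eta_iS/(1-S/T_i)$ and the offloading cost
\begin{equation}\label{eq:h}
h_j(x)=\gamma_jA_j(1-x)\big(d_j+A_j(1-x)\big).
\end{equation}

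Put $G_i(\mu)=\sup_{0\le S\le T_i}(\mu S-g_i(S))$ for $\mu\ge0$, and $G_i(\mu)=\infty$ for $\mu<0$. In continuous time, with step sizes $\alpha_i>0$, the dual algorithm reads
\begin{align}
x_j(t)&=\arg\min_{x\in X_j}\big(h_j(x)+\bm\mu(t)^TB_jx\big),\label{eq:x}\\
\dot\mu_i(t)&\in\alpha_i\big(S_i(t)-\partial G_i(\mu_i(t))\big),\label{eq:mu}
\end{align}
where $\bm\mu(0)\ge\bm0$, $\bm S(t)=\sum_jB_jz_j(t)$, and $z_j$ is given by \eqref{eq:z}. The subdifferential $\partial G_i$ contains both the target load of proxy $i$ and the projection onto $\mu_i\ge0$. Node $j$ needs only $B_j^T\bm\mu$, which in \cite{sinha} is supplied by FastControl packets. We assume that it is supplied exactly. Solutions are locally absolutely continuous. They exist and are unique by the theory of monotone inclusions \cite{brezis} and Picard iteration.

\subsection{Oscillation with a Fixed TTL: An Example}\label{sec:example}
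When $g_i\equiv0$, equation \eqref{eq:mu} says that $\mu_i/\alpha_i$ evolves as the backlog at proxy $i$. The steady-state backlog is $\mu_i^*/\alpha_i$, so a large step size is desirable.

Take one node with $A=1$, $T=1/2$, $g\equiv0$, the cost \eqref{eq:h} and a fixed TTL $\tau$. Near the optimum, $y=x-1/2$ satisfies
\[
\dot y(t)=-\frac{\alpha}{2\gamma\tau}\int_{t-\tau}^ty(s)\,ds .
\]
At $\alpha=\pi^2\gamma/\tau$, every small multiple of $\cos(\pi t/\tau)$ is a solution. Thus a fixed TTL limits the step size even when the self-correlation is perfect.

\subsection{Convergence at Every Step Size}
We start with an inequality for a single node. It says that, under a nonincreasing TTL density, the admitted traffic cannot on balance move against the incentive to admit.

\begin{lemma}\label{lem:diss}
Let $\varphi$ be the gradient of a convex function, and suppose that $\varphi$ is bounded and $\ell$-Lipschitz. Let $u$ be Lipschitz on $[0,\infty)$. Let $x(t)=\varphi(u(t))$ for $t\ge0$, with a bounded measurable past. Define $z$ by \eqref{eq:z} with $L=UZ$ of mean $m$, and put
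\[
D(t)=\E\Big[\frac{|x(t)-x((t-Z)^+)|^2}{Z}\Big].
\]
Then there is a constant $c$ such that, for all $\bar t\ge0$,
\[
\int_0^{\bar t}\dot u\cdot\dot z\,dt\ \ge\ \frac1{2\ell m}\int_0^{\bar t}D\,dt-c .
\]
If moreover $L$ is safe and $\int_0^\infty D\,dt<\infty$, then every locally uniform limit of shifts $x(t_n+\cdot)$, $t_n\to\infty$, is a constant, and $z(t_n+\cdot)$ tends to the same constant.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:diss}.
\end{IEEEproof}

The product $\dot u\cdot\dot z$ has the same form for every TTL law. This is why the inequalities of nodes with different laws can be added.

\begin{theorem}\label{thm:dual}
Suppose that every $L_j$ is safe. Then, for all step sizes $\alpha_i>0$ and every initial state, the solution of \eqref{eq:x}--\eqref{eq:mu} satisfies $\bm x(t)\to\bm x^*$ and $\bm z(t)\to\bm x^*$. The prices $\bm\mu(t)$ are bounded, and all their limit points are dual optimal.
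\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:dual}.
\end{IEEEproof}

\subsection{Lags Other Than Caching}
A real proxy needs some time to measure its load and publish its price. We model this by a lag $\delta_i\ge0$ at proxy $i$, and replace \eqref{eq:mu} by
\begin{equation}\label{eq:lag}
\dot\mu_i(t)\in\alpha_i\big(S_i(t-\delta_i)-\partial G_i(\mu_i(t))\big).
\end{equation}
We now need a bound on the step size, but the length of the TTLs does not enter it.

\begin{theorem}\label{thm:lag}
Suppose that each $L_j$ has a nonincreasing density $f_j$ that is locally absolutely continuous on $(0,\infty)$, and that
\[
\kappa_j=\frac1{m_j}\int_{\{f_j>0\}}\frac{f_j(s)^2}{|f_j'(s)|}\,ds<\infty .
\]
Put $\Delta=\diag(\alpha_i\delta_i)$. If
\begin{equation}\label{eq:Lambda}
\Lambda=\lambda_{\max}\Big(\Delta^{1/2}\sum_j\kappa_j\ell_jB_jB_j^T\,\Delta^{1/2}\Big)<\frac15,
\end{equation}
then the conclusions of Theorem \ref{thm:dual} hold for \eqref{eq:x} and \eqref{eq:lag}.
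\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:dual}.
\end{IEEEproof}

The number $\kappa_j$ does not change when $L_j$ is rescaled. It equals $1$ for an exponential law and $2$ for a density that decreases linearly to zero. For the two-layer CDN with the cost \eqref{eq:h}, we have $\ell_j=1/(2\gamma_jA_j^2)$. Jensen's inequality then shows that \eqref{eq:Lambda} follows from the local condition
\[
\alpha_i\delta_i\sum_j\frac{C_{ji}\kappa_j}{\gamma_j}<\frac25\qquad\text{for all }i,
\]
which involves neither the demands nor the mean TTLs.

For instance, give the node of Section \ref{sec:example} an exponential TTL of mean $300$\,s and a lag of $0.1$\,s. It converges at $120$ times the step size at which a fixed TTL of $300$\,s oscillates with no lag. We do not claim that the constant $1/5$ is optimal.

\section{The Greedy Heuristic with Caching}\label{sec:greedy}

We return to the two-layer model. The control law by which \cite{sinha} describes the greedy heuristic is
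\begin{equation}\label{eq:greedy}
\dot x_i=-\beta_i\,x_i(1-x_i)\,(S_i(t)-T_i),\qquad 0<x_i(0)<1.
\end{equation}
Here $S_i$ is given by \eqref{eq:z} and \eqref{eq:S}, and we allow each node its own gain $\beta_i>0$. A \emph{rest point} is a vector $\bm x\in[0,1]^N$ at which the right side vanishes for $\bm z=\bm x$.

The matrix $\bm C$ is \emph{reversible} if $q_iC_{ij}=q_jC_{ji}$ for all $i,j$ and some positive weights $q_i$. Every symmetric $\bm C$ is reversible, and so is every $2\times2$ correlation matrix with positive entries. The next theorem therefore carries the two-node non-oscillation result of \cite{sinha} to any number of nodes and to cached answers.

\begin{theorem}\label{thm:greedy}
Suppose that $\bm C$ is reversible and that every $L_j$ is safe. Then, for all demands, capacities, gains and initial states, every limit point of $\bm x(t)$ is a rest point, and there is no nonconstant periodic solution. If all principal minors of $\bm C$ are nonzero, in particular if all $C_{ii}>1/2$, then $\bm x(t)$ converges.
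\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:greedy}.
\end{IEEEproof}

Caching does not move the rest points. The limit may therefore still show the locally uncontrollable overload described in \cite{sinha}. Also, high self-correlation is no substitute for reversibility.

\begin{proposition}
Suppose that $\bm C$ has positive entries and a non-real eigenvalue $\lambda$. Let all nodes use one TTL law $L$ of finite mean $m$ and one gain $\beta$. Let $\bm A=\bm1$ and $\bm T=\bm C^T\bm1/2$. Then the rest point $\bm1/2$ is linearly unstable for all large $\beta$.
\end{proposition}
\begin{IEEEproof}
The characteristic equation for the eigenvalue $\lambda$ is $s^2=-\frac{\beta\lambda}{4m}(1-\E e^{-sL})$. Put $s=s'\sqrt{\beta/(4m)}$. As $\beta\to\infty$, the equation tends to $s'^2=-\lambda$, locally uniformly on $\operatorname{Re}s'>0$. The limit has a root in that half-plane, and Hurwitz's theorem applies.
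\end{IEEEproof}

Such matrices exist arbitrarily close to the identity for $N=3$: take any nonsymmetric circulant correlation matrix with positive entries.

\section{Necessity of Safe TTL Laws}\label{sec:converse}

\subsection{Periodic Overload under Any Other Law}
The next theorem applies however slightly the density fails to be monotone, and however weakly the nodes are required to be coupled.

\begin{theorem}\label{thm:converse}
Let $L>0$ have finite mean and not be safe, and let $0<\rho<1$. For each of the two algorithms there is a two-layer CDN with the following properties.
\begin{enumerate}
\item $\bm C$ is symmetric, has positive entries, and $C_{ii}>\rho$ for all $i$.
\item Node $j$ uses the TTL $\tau_jL$ for some $\tau_j>0$.
\item The algorithm has a nonconstant periodic solution along which some proxy is overloaded in every period.
\end{enumerate}
For the dual algorithm \eqref{eq:x}--\eqref{eq:mu}, the costs are \eqref{eq:h} and $g_i\equiv0$, and all nodes use the same step size. For the heuristic \eqref{eq:greedy}, the gains depend on the node.
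\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:converse}.
\end{IEEEproof}

We outline the construction for a law with no nonincreasing density. Think of the mean of $\dot u\dot z$ as the power that a node absorbs. There is a periodic input $u$ on which such a node \emph{emits} power. We generate the harmonics of this input with nodes that act as nearly lossless linear oscillators. Each oscillator must be in power balance separately, while the emitting node may feed some harmonics and drain others. Nodes with very long TTLs repair this. They absorb almost no power in total, but their nonlinearity moves power between harmonics. A fixed-point argument turns the resulting balance into an exact periodic solution.

Theorems \ref{thm:dual}, \ref{thm:greedy} and \ref{thm:converse} give the exact criterion.

\begin{corollary}\label{cor:main}
Let $L>0$ have finite mean. Consider CDNs in which each node uses an arbitrary positive multiple of $L$ as its TTL, and caching is the only delay. The following are equivalent.
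\begin{enumerate}
\item The dual algorithm satisfies $\bm x(t)\to\bm x^*$ for every instance of \eqref{eq:P}, all step sizes and all initial states.
\item The greedy heuristic converges for every reversible $\bm C$ with all $C_{ii}>1/2$, and all demands, capacities, gains and initial states.
\item $L$ is safe.
\end{enumerate}
\end{corollary}

\subsection{Linearization Does Not Detect the Criterion}

\begin{theorem}\label{thm:hidden}
In Theorem \ref{thm:converse}, suppose also that $\E\sin(\omega L)>0$ for all $\omega>0$. Then each of the two CDNs can be chosen to have an equilibrium with $\bm x\in(0,1)^N$ whose linearization, for every choice of step sizes or gains, has no characteristic root with $\operatorname{Re}s\ge0$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:hidden}.
\end{IEEEproof}

A Gamma law of shape $a$ and unit scale is safe exactly when $a\le1$. It has $\E\sin(\omega L)=(1+\omega^2)^{-a/2}\sin(a\arctan\omega)$, so Theorem \ref{thm:hidden} applies for $1<a\le2$. This includes the sum of two independent exponential times of equal mean.

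\subsection{Application: The Cost of Safety}
Jitter around a nominal TTL, such as the uniform law on $[\tau/2,\tau]$, is not safe. Neither is any law with a positive minimum. The uniform law on $[0,\tau]$ fails only the staircase condition.

Suppose that no answer may be older than $\tau$. A safe law $UZ$ then has $Z\le\tau$ with $Z$ nonconstant, so its mean is below $\tau/2$. Taking $Z$ uniform on $[(1-\epsilon)\tau,\tau]$ brings the mean arbitrarily close to $\tau/2$. The query rate of a resolver is the reciprocal of the mean TTL. Hence safety requires more than twice the queries of the fixed TTL $\tau$, and any factor above two is enough.

\section{Conclusion}
We have identified the TTL laws that, under arbitrary rescaling by the nodes, let DNS-based load management converge at every gain in the fluid model. They are the laws with a nonincreasing density, apart from regular staircases. The same criterion governs the dual algorithm on all networks and the greedy heuristic on reversible ones, and it is strictly stronger than linear analysis suggests.

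Our results do not give rates of convergence, and we do not know whether the periodic orbits of Theorem \ref{thm:converse} can always be made attracting. The model also omits finite resolver populations, the rounding of TTLs to whole seconds, and resolvers that ignore the TTL. It would be useful to extend Theorem \ref{thm:lag} to these effects, and to find the largest gain at which the heuristic converges on a nearly reversible network.

\begin{thebibliography}{99}
\bibitem{sinha} A.~Sinha, P.~Mani, J.~Liu, A.~Flavel and D.~A. Maltz, ``Distributed load management in anycast-based CDNs,'' in \emph{Proc. Allerton Conf.}, 2015. arXiv:1509.08194.
\bibitem{fastroute} A.~Flavel \emph{et al.}, ``FastRoute: A scalable load-aware anycast routing architecture for modern CDNs,'' in \emph{Proc. USENIX NSDI}, 2015.
\bibitem{pang} J.~Pang, A.~Akella, A.~Shaikh, B.~Krishnamurthy and S.~Seshan, ``On the responsiveness of DNS-based network control,'' in \emph{Proc. ACM IMC}, 2004.
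\bibitem{johari} R.~Johari and D.~K.~H. Tan, ``End-to-end congestion control for the Internet: Delays and stability,'' \emph{IEEE/ACM Trans. Netw.}, vol.~9, 2001.
\bibitem{paganini} F.~Paganini, Z.~Wang, J.~C. Doyle and S.~H. Low, ``Congestion control for high performance, stability, and fairness in general networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, 2005.
\bibitem{bmw} S.~R. Balseiro, V.~S. Mirrokni and B.~Wydrowski, ``Load balancing with network latencies via distributed gradient descent,'' arXiv:2504.10693, 2025.
\bibitem{low} S.~H. Low and D.~E. Lapsley, ``Optimization flow control I: Basic algorithm and convergence,'' \emph{IEEE/ACM Trans. Netw.}, vol.~7, 1999.
\bibitem{papa} A.~Papachristodoulou and A.~Jadbabaie, ``Delay robustness of nonlinear Internet congestion control schemes,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.
\bibitem{dlb} S.~R. Balseiro \emph{et al.}, ``DLB: Distributed load balancing at scale for generative AI inference,'' arXiv:2609.21079, 2026.
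\bibitem{ying} L.~Ying, G.~E. Dullerud and R.~Srikant, ``Global stability of Internet congestion controllers with heterogeneous delays,'' in \emph{Proc. American Control Conf.}, 2004.
\bibitem{levin} J.~J. Levin and J.~A. Nohel, ``On a nonlinear delay equation,'' \emph{J. Math. Anal. Appl.}, vol.~8, 1964.
\bibitem{nohel} J.~A. Nohel and D.~F. Shea, ``Frequency domain methods for Volterra equations,'' \emph{Adv. Math.}, vol.~22, 1976.
\bibitem{gls} G.~Gripenberg, S.-O. Londen and O.~Staffans, \emph{Volterra Integral and Functional Equations}. Cambridge Univ. Press, 1990.
\bibitem{willems} J.~C. Willems and R.~W. Brockett, ``Some new rearrangement inequalities having application in stability analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~13, 1968.
\bibitem{zames} G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, 1968.
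\bibitem{fox} M.~J. Fox and J.~S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol.~4, 2013.
\bibitem{khong} S.~Z. Khong and A.~van der Schaft, ``On the converse of the passivity and small-gain theorems for input-output maps,'' \emph{Automatica}, vol.~97, 2018.
\bibitem{kara} S.~Kara, N.~C. Martins and M.~Arcak, ``Population games with Erlang clocks: Convergence to Nash equilibria for pairwise comparison dynamics,'' arXiv:2204.00593, 2022.
\bibitem{floyd} S.~Floyd and V.~Jacobson, ``The synchronization of periodic routing messages,'' \emph{IEEE/ACM Trans. Netw.}, vol.~2, 1994.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{brezis} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\end{thebibliography}

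\section{Appendix}
In Appendices \ref{app:diss}--\ref{app:greedy}, the letter $c$ denotes constants that may depend on the instance and on the solution, but not on time.

\subsection{Proof of Lemma \ref{lem:diss}}\label{app:diss}
Write $\varphi=\nabla\Phi$ and $\mathcal B(a,b)=\Phi(a)-\Phi(b)-\varphi(b)\cdot(a-b)$. Since $\Phi$ is convex and $\varphi$ is $\ell$-Lipschitz, we have the standard bound
\begin{equation}\label{eq:coco}
\mathcal B(a,b)\ge\frac{|\varphi(a)-\varphi(b)|^2}{2\ell}.
\end{equation}
Extend $u$ by $u(t)=u(0)$ for $t<0$, and put $x^0(t)=\varphi(u(t))=x(t^+)$. For $r>0$ let
\[
V_r(t)=\int_{t-r}^t\mathcal B(u(t),u(s))\,ds .
\]
Then $V_r\ge0$, $V_r(0)=0$, and almost everywhere
\[
\dot V_r=\dot u(t)\cdot\!\int_{t-r}^t\!(x^0(t)-x^0(s))\,ds-\mathcal B(u(t),u(t-r)).
\]
Integrate over $[0,\bar t]$, divide by $r$, use \eqref{eq:coco}, and average over $r=Z$. Since $L=UZ$, this gives
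\[
\int_0^{\bar t}\dot u\cdot\big(x^0(t)-\E x^0(t-L)\big)\,dt\ge\frac1{2\ell}\int_0^{\bar t}D\,dt .
\]
By \eqref{eq:zdot}, for almost every $t\ge0$,
\begin{equation}\label{eq:hist}
\big|m\dot z(t)-\big(x^0(t)-\E x^0(t-L)\big)\big|\le c\,\PP(L>t).
\end{equation}
The right side is integrable and $\dot u$ is bounded, so the first claim follows.

Now suppose that $\int_0^\infty D<\infty$ and that $x(t_n+\cdot)\to\xi$ locally uniformly. Fatou's lemma gives
\[
\E\Big[\frac1Z\int_\R|\xi(t)-\xi(t-Z)|^2dt\Big]=0 .
\]
So $Z$ is almost surely a period of the continuous function $\xi$. The periods of $\xi$ form a closed subgroup of $\R$. If $L$ is safe, this subgroup is not of the form $r\mathbb Z$, so it is $\R$ and $\xi$ is constant. The claim about $z$ follows from \eqref{eq:z} by dominated convergence. \hfill$\blacksquare$

\subsection{Proof of Theorems \ref{thm:dual} and \ref{thm:lag}}\label{app:dual}
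We treat \eqref{eq:lag}, which contains \eqref{eq:mu} as the case $\delta_i=0$. Put $\nu_i(t)=\mu_i(t+\delta_i)$. For almost every $t\ge-\delta_i$,
\begin{equation}\label{eq:nu}
\dot\nu_i=\alpha_i(S_i(t)-\psi_i(t)),\qquad\psi_i(t)\in\partial G_i(\nu_i(t)).
\end{equation}

\emph{Step 1: the prices are Lipschitz and bounded.} The load $\bm S$ is bounded and Lipschitz on $\R$. Where $\nu_i>0$ we have $\psi_i\in[0,T_i]$, and $\dot\nu_i=0$ almost everywhere on $\{\nu_i=0\}$. So $\bm\mu$ is Lipschitz and $|\bm\nu-\bm\mu|\le c$.

Choose $\bar S_i\in[0,T_i)$ and $\epsilon>0$ with $\sum_jB_j\bar x_j\le\bar{\bm S}-\epsilon\bm1$. By convexity and the definition of $G_i$,
\[
\nu_i\psi_i\ge G_i(\nu_i)-G_i(0)\ge\nu_i\bar S_i-c .
\]
By \eqref{eq:x}, $\bm\mu(t)^TB_j(x_j(t)-\bar x_j)\le c$ for $t\ge0$. Since $\bm\mu$ is Lipschitz, for all $s,t\ge0$ we get
\[
\bm\mu(t)^TB_j\big(x_j(t-s)-\bar x_j\big)\le c\min\big(1+s,|\bm\mu(t)|\big).
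\]
For $s>t$ this holds because $|\bm\mu(t)|\le c(1+t)$. Average over $s$ with the density $\PP(L_j>s)/m_j$. By dominated convergence, the average of the right side is $o(|\bm\mu|)$ as $|\bm\mu|\to\infty$. Therefore
\[
\frac d{dt}\sum_i\frac{\nu_i^2}{2\alpha_i}=\bm\nu^T(\bm S-\bm\psi)\le-\epsilon\sum_i\nu_i+o(|\bm\nu|)+c .
\]
This is negative when $|\bm\nu|$ is large, so the prices are bounded.

\emph{Step 2: an inequality for one proxy.} We claim that
\begin{equation}\label{eq:proxy}
\int_0^{\bar t}\dot S_i\dot\mu_i\,dt\ge-\frac52\alpha_i\delta_i\int_0^{\bar t}\dot S_i^2\,dt-c .
\end{equation}
Drop the index $i$. For $h>0$ put
\[
v(t)=\frac{\nu(t+h)-\nu(t)}h,\quad w(t)=\alpha\,\frac{S(t+h)-S(t)}h .
\]
Both are bounded uniformly in $h$. By \eqref{eq:nu} and the monotonicity of $\partial G$, we have $\dot v=w-y$ for a function $y$ with $yv\ge0$. Hence
\begin{equation}\label{eq:I}
0\le I:=\int_{-\delta}^{\bar t}yv\,dt\le\int_0^{\bar t}wv\,dt+c .
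\end{equation}
If $\delta=0$, letting $h\to0$ proves \eqref{eq:proxy}.

Let $\delta>0$. For $t\ge0$ put $R=\int_{t-\delta}^t|w|$ and $Q=\int_{t-\delta}^tyv$. We show that
\begin{equation}\label{eq:osc}
|v(t)-v(t-\delta)|\le2R+\sqrt{2Q}.
\end{equation}
By symmetry assume $b=v(t-\delta)\ge0$. The function $|v|$ grows at rate at most $|w|$, which settles the cases $b=0$ and $v(t)\ge b$. Otherwise put $a=\max(v(t),0)<b$. Let $s_1$ be the last time in $[t-\delta,t]$ with $v=b$, and let $s_2$ be the first later time with $v=a$. On $[s_1,s_2]$ we have $0\le v\le b$. With $R_1=\int_{s_1}^{s_2}|w|$,
\[
b(b-a)\le b^2-a^2=2\int_{s_1}^{s_2}(yv-wv)\le2Q+2bR_1 .
\]
Thus $b-a\le2R_1+\min(b,2Q/b)\le2R_1+\sqrt{2Q}$. If $v(t)<0$, then $v(s_2)=0$, and so $|v(t)|\le R-R_1$. This proves \eqref{eq:osc}.

Let $W$ be the norm of $w$ in $L^2(-\delta,\bar t)$. By \eqref{eq:osc}, the norm of $v-v(\cdot-\delta)$ in $L^2(0,\bar t)$ is at most $2\delta W+\sqrt{2\delta I}$. With \eqref{eq:I} this gives
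\begin{align*}
\int_0^{\bar t}w(t)v(t-\delta)\,dt&\ge I-W\sqrt{2\delta I}-2\delta W^2-c\\
&\ge-\tfrac52\delta W^2-c .
\end{align*}
As $h\to0$ we have $w\to\alpha\dot S$ and $v(\cdot-\delta)\to\dot\mu$, boundedly and almost everywhere. This proves \eqref{eq:proxy}.

\emph{Step 3: summing over the network.} Put $u_j=-B_j^T\bm\mu$ and $\Phi_j(u)=\max_{x\in X_j}(u\cdot x-h_j(x))$. Then $x_j=\nabla\Phi_j(u_j)$, and $\nabla\Phi_j$ is bounded and $\ell_j$-Lipschitz. Moreover,
\[
\sum_j\dot u_j\cdot\dot z_j=-\sum_i\dot\mu_i\dot S_i .
\]
Lemma \ref{lem:diss} and \eqref{eq:proxy} now give
\begin{equation}\label{eq:sum}
\mathcal D:=\sum_j\frac1{2\ell_jm_j}\int_0^{\bar t}\!D_j\,dt\le c+\frac52\int_0^{\bar t}\!|\Delta^{1/2}\dot{\bm S}|^2dt .
\end{equation}
In Theorem \ref{thm:dual} we have $\Delta=0$, so every $D_j$ is integrable.

In Theorem \ref{thm:lag}, the variable $Z_j$ has density $r|f_j'(r)|$. So $L_j$ is safe, and
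\[
D_j(t)=\int_0^\infty|x_j^0(t)-x_j^0(t-r)|^2\,|f_j'(r)|\,dr .
\]
By the Cauchy--Schwarz inequality,
\[
|x_j^0(t)-\E x_j^0(t-L_j)|^2\le\kappa_jm_jD_j(t).
\]
With \eqref{eq:hist} this gives $\int_0^{\bar t}|\dot z_j|^2\le(\kappa_j/m_j)\int_0^{\bar t}D_j+c$. By the definition of $\Lambda$,
\[
|\Delta^{1/2}\dot{\bm S}|^2\le\Lambda\sum_j\frac{|\dot z_j|^2}{\kappa_j\ell_j}.
\]
So \eqref{eq:sum} yields $\mathcal D\le c+5\Lambda\mathcal D$. Here $\mathcal D$ is finite for each $\bar t$, by Lemma \ref{lem:diss}. Since $5\Lambda<1$, every $D_j$ is again integrable.

\emph{Step 4: the limit.} Let $t_n\to\infty$. By Step 1 and the Arzel\`a--Ascoli theorem, along a subsequence $\bm\mu(t_n+\cdot)$ converges locally uniformly to a bounded Lipschitz function $\bm\mu^\infty$ on $\R$. Then $\bm x(t_n+\cdot)$ converges as well. By Lemma \ref{lem:diss} its limit is a constant $\bm\xi$, and $\bm S(t_n+\cdot)\to\bm S^\infty=\sum_jB_j\xi_j$.

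For a nonnegative Lipschitz function $\mu_i$, the inclusion \eqref{eq:lag} is equivalent to
\begin{multline*}
\frac{(\mu_i-a)^2}{2\alpha_i}\bigg|_{t'}^{t''}\le\int_{t'}^{t''}\big[S_i(t-\delta_i)(\mu_i-a)\\+G_i(a)-G_i(\mu_i)\big]dt
\end{multline*}
for all $a\ge0$ and $t'<t''$. These inequalities pass to the limit, because $G_i$ is continuous on $[0,\infty)$. So $\dot\mu_i^\infty\in\alpha_i(S_i^\infty-\partial G_i(\mu_i^\infty))$ on $\R$.

By monotonicity, $|\mu_i^\infty(t+h)-\mu_i^\infty(t)|$ is nonincreasing in $t$. If this increment were nonzero at some $t_0$, it would keep its sign and at least its size for all $t\le t_0$. Then $\mu_i^\infty$ would be unbounded. Hence $\bm\mu^\infty$ is constant.

We conclude that $S_i^\infty\in\partial G_i(\mu_i^\infty)$, and that $\xi_j$ minimizes $h_j(x)+(\bm\mu^\infty)^TB_jx$ over $X_j$. These are the optimality conditions for \eqref{eq:P}. So $\bm\mu^\infty$ is dual optimal and $\bm\xi=\bm x^*$. Since the sequence $t_n$ was arbitrary, both theorems follow. \hfill$\blacksquare$

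\subsection{Proof of Theorem \ref{thm:greedy}}\label{app:greedy}
Put $u_i=\log(x_i/(1-x_i))$. Then $\dot u_i=\beta_i(T_i-S_i)$ is bounded, and $x_i=\varphi(u_i)$ for the logistic function $\varphi$. Put $y_i=A_iz_i$. By reversibility the matrix $(C_{ji}/q_i)$ is symmetric, so
\[
\sum_i\frac{A_i}{q_i\beta_i}\dot u_i\dot z_i=\frac d{dt}\Big[\sum_i\frac{T_iy_i}{q_i}-\frac12\sum_{i,j}\frac{C_{ji}}{q_i}y_iy_j\Big].
\]
The bracket is bounded. By Lemma \ref{lem:diss}, every $D_i$ is integrable. The function $\bm x$ is bounded and Lipschitz on $[0,\infty)$. So every sequence $t_n\to\infty$ has a subsequence along which $\bm x(t_n+\cdot)$ and $\bm z(t_n+\cdot)$ tend to the same constant. This excludes nonconstant periodic solutions. Passing to the limit in the integral form of \eqref{eq:greedy} shows that the constant is a rest point.

Suppose that all principal minors of $\bm C$ are nonzero. This holds by diagonal dominance when all $C_{ii}>1/2$. Once we specify which coordinates of a rest point equal $0$ and which equal $1$, the others solve a nonsingular linear system. So there are finitely many rest points. The limit set of $\bm x(t)$ is connected, and hence is a single point. \hfill$\blacksquare$

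\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}
For the heuristic let $\varphi(u)=1/(1+e^{-u})$. For the dual algorithm let $\varphi(u)=\min(1,\max(0,\frac12+u))$. In both cases $\varphi$ is Lipschitz and nondecreasing, $\varphi(-u)=1-\varphi(u)$, $\varphi(-\infty)=0$ and $\varphi'(0)>0$.

Unless stated otherwise, functions are real and $2\pi$-periodic. We write $\langle f,g\rangle$ for the mean of $fg$, $\|\cdot\|$ for the supremum norm, and $\partial^{-1}$ for the mean-zero antiderivative of a mean-zero function. Put
\[
m=\E L,\quad F(\omega)=\E e^{-\ii\omega L},\quad\sigma(\omega)=\E\sin(\omega L).
\]
Given $u$, let $z$ be the output \eqref{eq:z} for $x=\varphi(u)$ and the TTL $\tau L$. Let $\cZ_\tau u$ be $z$ minus its mean. By \eqref{eq:zdot}, its $p$th Fourier coefficient, for $p\ne0$, is that of $\varphi(u)$ multiplied by $(1-F(p\tau))/(\ii p\tau m)$. The map $\cZ_\tau$ is Lipschitz in $\|\cdot\|$, and $\|\cZ_\tau u\|\le1$.

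If $u$ is $\cos t$ or $\sin t$, the first harmonic of $\varphi(u)$ is a positive multiple of $u$. Hence
\begin{equation}\label{eq:sinus}
\operatorname{sign}\langle\dot u,\dot z\rangle=\operatorname{sign}\sigma(\tau)\quad\text{for }u=\cos t,\ \sin t .
\end{equation}
This sign is positive for small $\tau$, because $\sigma(\tau)/\tau\to m$.

The main work is the following statement.

\begin{lemma}\label{lem:core}
If $L$ is not safe, there is an integer $n_0$ with the following property. There are arbitrarily small symmetric $n_0\times n_0$ matrices $\Xi$ for which one can find positive diagonal matrices $\Gamma_1,\Gamma_2$, scales $\tau_j>0$ and periodic $C^1$ functions $u_j$, with every $\varphi(u_j)$ nonconstant, such that
\begin{equation}\label{eq:core}
\dot{\bm u}=-\Gamma_1(I+\Xi)\Gamma_2\,\tilde{\bm z},\qquad\tilde z_j=\cZ_{\tau_j}u_j .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose first that $L=UZ$ with $Z\in r\mathbb N$. This corresponds to the exceptional case of \cite{levin}. With $\tau=2\pi/r$ we have $F(p\tau)=0$ for all integers $p\ne0$. The conservative equation $\ddot v=\frac12-\varphi(v)$ has a nonconstant periodic solution. Rescaling time gives a $2\pi$-periodic $u$ with $\ddot u=-b(\varphi(u)-\frac12)$ for some $b>0$. The mean of $\varphi(u)$ is then $\frac12$, so $\tau m\dot z=\varphi(u)-\frac12$. Hence $\dot u=-b\tau m\,\cZ_\tau u$, which is \eqref{eq:core} with $n_0=1$ and $\Xi=0$.

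From now on, $L$ has no nonincreasing density.

\emph{Step 1: an input that emits power.} We find $\tau>0$ and a trigonometric polynomial $u$ with $\langle\dot u,\dot z\rangle<0$.

There is a smooth $\Psi\ge0$, compactly supported in $(0,\infty)$, with $\E\Psi'(L)<0$. Otherwise the law of $L$ would have a nonpositive distributional derivative on $(0,\infty)$, and hence a nonincreasing density. Let $\Psi_\Pi$ be the periodization of $\Psi$ with a large period $\Pi$, and put $\chi(t)=\E\Psi_\Pi'(t+L)$. By bounded convergence, we can fix $\Pi$ so that $\chi(0)<0$ and $\Psi$ is supported in $(0,\Pi)$. Choose $a>0$ such that $\chi\le\chi(0)/2$ and $\Psi_\Pi=0$ on $[-2a,2a]$.

Let $u_0$ be smooth and $\Pi$-periodic, equal to $0$ on $[-a,a]$ and to $-b$ outside $[-2a,2a]+\Pi\mathbb Z$. Put $u=u_0-M\Psi_\Pi$ with $M>0$, and $x=\varphi(u)$. Then $x=\frac12$ on $[-a,a]$, and $x\le\varphi(-b)$ outside $[-2a,2a]+\Pi\mathbb Z$. With integrals taken over one period,
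\[
\int x\chi\le\frac{a\chi(0)}2+\varphi(-b)\int|\chi| .
\]
Fix $b$ so large that the right side, which does not depend on $M$, is negative. For the TTL $L$, equation \eqref{eq:zdot} and $\int\dot ux=0$ give
\[
m\int\dot u\dot z=-\int x(t)\,\E\dot u(t+L)\,dt\le\int|\dot u_0|+M\int x\chi .
\]
This is negative for large $M$. Rescale time so that the period is $2\pi$, which replaces $L$ by $\tau L$ with $\tau=2\pi/\Pi$. Finally, approximate $u$ in $C^1$ by a trigonometric polynomial.

\emph{Step 2: lossless oscillators.} We choose an integer $n$ and a real Fourier multiplier $\cJ$ with symbol $J(p)=O(1/|p|)$ and $J(0)=0$. Let $e_1,\dots,e_{2n}$ be the functions $\cos pt$ and $\sin pt$ for $1\le p\le n$, and let $p_k$ be the frequency of $e_k$. We need two properties.
\begin{enumerate}
\item[(a)] For each $k$ and each integer $p\ne0$, we have $\ii p+p_k^2J(p)=0$ if and only if $|p|=p_k$. In particular, $\dot e_k=-p_k^2\cJ e_k$.
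\item[(b)] For every $\eta>0$ there are $\tau,\epsilon,b>0$ such that the map $\zeta(v)=b\,\cZ_\tau(\epsilon v)$ satisfies $\|\zeta(v)-\cJ v\|\le\eta^2$ for all continuous $v$ with $\|v\|\le2$.
\end{enumerate}
For (b), note that as $\epsilon\to0$ the map $v\mapsto\frac{\tau m}{\epsilon\varphi'(0)}\cZ_\tau(\epsilon v)$ tends, uniformly on $\|v\|\le2$, to the multiplier with symbol $(1-F(p\tau))/(\ii p)$.

\emph{Case A: $\sigma$ takes a negative value on $(0,\infty)$.} Let $\tau_0$ be its first positive zero, so that $F(\tau_0)$ is real. We have $F(\tau_0)\ne1$. Otherwise $\tau_0L\in2\pi\mathbb Z$ almost surely, so $\sigma(\tau_0-\omega)=-\sigma(\omega)$, contrary to $\sigma>0$ on $(0,\tau_0)$. Take $n=1$ and
\[
J(p)=\frac{1-F(p\tau_0)}{\ii p\,(1-F(\tau_0))}.
\]
Property (b) holds with $\tau=\tau_0$. For $|p|\ge2$ and $y\notin2\pi\mathbb Z$ we have $1-\cos py<p^2(1-\cos y)$. Hence $\operatorname{Re}(1-F(p\tau_0))<p^2(1-F(\tau_0))$, which gives (a).

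\emph{Case B: $\sigma\ge0$ on $(0,\infty)$.} Let $L'$ be an independent copy of $L$. Then
\[
|F(\omega)|^2=2\sigma(\omega)^2+\E\cos\big(\omega(L+L')\big),
\]
and $\sigma^2\le\sigma$. By bounded convergence, the averages of $\sigma(\omega)$ and of $\E\cos(\omega(L+L'))$ over $[0,\Omega]$ tend to $0$ as $\Omega\to\infty$. So the average of $\sum_{p\ge1}p^{-2}|F(p\omega)|^2$ also tends to $0$. Hence there is a sequence $\tau^{(l)}>0$ with
\begin{equation}\label{eq:long}
\sum_{p\ge1}p^{-2}|F(p\tau^{(l)})|^2\to0 .
\end{equation}
Let $n$ be the degree of the polynomial from Step 1, and let $J(p)=1/(\ii p)$. Property (a) is immediate. Property (b) holds with $\tau=\tau^{(l)}$ for large $l$, by \eqref{eq:long}, the Cauchy--Schwarz inequality and Parseval's identity.

\emph{Step 3: balancing the power at each oscillator.} A \emph{type} is a pair $(u,\tau)$ with $u=\theta_0+\sum_k\theta_ke_k$ and $\tau>0$. Its \emph{power vector} $P\in\R^{2n}$ has entries
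\[
P_k=\theta_k\langle\dot e_k,\dot z\rangle=p_k^2\theta_k\langle e_k,\cZ_\tau u\rangle,
\]
so that $\sum_kP_k=\langle\dot u,\dot z\rangle$. We claim that the convex cone generated by the power vectors is all of $\R^{2n}$.

In Case A this follows from \eqref{eq:sinus}, since $\sigma$ takes both signs. In Case B, suppose that the claim fails. Then some $\bm c\ne\bm0$ satisfies $\bm c\cdot P\ge0$ for all types. Fix $u$ and let $\tau$ run through $\tau^{(l)}$. By \eqref{eq:zdot} and \eqref{eq:long},
\[
\tau mP_k\to P_k^\infty(u):=\theta_k\langle\dot e_k,\varphi(u)\rangle .
\]
Replacing $u(t)$ by $u(-t)$ changes the sign of $P^\infty(u)$. So $\bm c\cdot P^\infty(u)=0$ for all $u$. Also $\sum_kP_k^\infty(u)=\langle\dot u,\varphi(u)\rangle=0$. Therefore $c_k=c_{k'}$ whenever some $u=\theta_0+\theta_ke_k+e_{k'}$ has $\langle\dot e_{k'},\varphi(u)\rangle\ne0$. We apply this twice, for each $1\le p\le n$ and large $M$.
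\begin{itemize}
\item For $u=M(\cos t-\cos1)+\sin pt$, the function $\varphi(u)$ tends to the indicator of $(-1,1)+2\pi\mathbb Z$ almost everywhere. So $\langle p\cos pt,\varphi(u)\rangle\to(\sin p)/\pi\ne0$.
\item For $u=M\sin pt+\cos pt$, it tends to the indicator of $\{\sin pt>0\}$. So $\langle-p\sin pt,\varphi(u)\rangle\to-p/\pi\ne0$.
\end{itemize}
Hence all $c_k$ are equal, and $\langle\dot u,\dot z\rangle$ cannot take both signs. But it is negative for the type from Step 1, and positive for $u=\cos t$ and small $\tau$. This proves the claim.

Write each unit vector of $\R^{2n}$, and its negative, as a positive combination of nonzero power vectors, and add all these relations. We obtain finitely many types $(u_a^0,\tau_a)$, with coefficients $\theta_{ak}$, and weights $w_a^0>0$ such that
\begin{equation}\label{eq:balance}
\sum_aw_a^0P^a=\bm0,\qquad\operatorname{span}\{P^a\}=\R^{2n}.
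\end{equation}
Each $\varphi(u_a^0)$ is nonconstant, since $P^a\ne\bm0$. Let $n_0$ be the number of these types plus $2n$.

\emph{Step 4: an exact periodic solution.} Let $\eta>0$ be small, and take $\zeta$ from property (b). We look for periodic functions $u_a$ and $v_k=e_k+r_k$, and numbers $w_a>0$ and $\lambda_k$, such that
\begin{align}
\dot u_a&=-\sqrt\eta\,\cZ_{\tau_a}u_a-\sum_kp_k^2\theta_{ak}\zeta(v_k),\label{eq:ua}\\
\dot v_k&=-(p_k^2+\eta\lambda_k)\zeta(v_k)-\eta\sum_aw_a\theta_{ak}\cZ_{\tau_a}u_a .\label{eq:vk}
\end{align}
By (a), equation \eqref{eq:vk} is equivalent to
\begin{equation}\label{eq:rk}
\dot r_k+p_k^2\cJ r_k=-\eta H_k,
\end{equation}
where $H_k$ is the mean-zero function
\[
H_k=\lambda_k\zeta(v_k)+\sum_aw_a\theta_{ak}\cZ_{\tau_a}u_a+\frac{p_k^2}\eta\big(\zeta(v_k)-\cJ v_k\big).
\]
Let $\mathcal U$ be the closed convex set of tuples of continuous functions $(u_a,r_k)$ with $\|u_a-u_a^0\|\le\eta^{1/3}$ and $\|r_k\|\le\sqrt\eta$. On $\mathcal U$, the last term of $H_k$ is $O(\eta)$ by (b).

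For a point of $\mathcal U$, consider the $4n$ conditions
\begin{equation}\label{eq:orth}
\langle H_k,e_k\rangle=0,\qquad\langle H_k,\dot e_k\rangle=0 .
\end{equation}
They are affine equations for $(\bm w,\bm\lambda)$, whose coefficients depend continuously on the point. We have $\langle\cJ e_k,e_k\rangle=0$ and $\langle\cJ e_k,\dot e_k\rangle=-\frac12$. So, as $\eta\to0$, the coefficients tend uniformly on $\mathcal U$ to those of the system
\begin{gather*}
p_k^{-2}\sum_aw_aP_k^a=0,\\
-\frac{\lambda_k}2+\sum_aw_a\theta_{ak}\langle\cZ_{\tau_a}u_a^0,\dot e_k\rangle=0 .
\end{gather*}
By \eqref{eq:balance}, this system has full row rank and a solution $(\bm w^0,\bm\lambda^0)$. For small $\eta$, let $(\bm w,\bm\lambda)$ be the solution of \eqref{eq:orth} nearest to $(\bm w^0,\bm\lambda^0)$. It is continuous on $\mathcal U$, and it tends uniformly to $(\bm w^0,\bm\lambda^0)$ as $\eta\to0$. In particular $\bm w>\bm0$ and $\|H_k\|=O(1)$.

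We now define a map on $\mathcal U$. By \eqref{eq:orth}, $H_k$ has no harmonics at $0$ or $\pm p_k$. Let the new $r_k$ be the solution of \eqref{eq:rk} without these harmonics, with $H_k$ evaluated at the old point. By (a) this solution exists, and the solution operator has symbol $O(1/|p|)$. So the new $r_k$ is $O(\eta)$ in the Sobolev space $H^1$, and hence in $\|\cdot\|$.

Let the new $u_a$ be $\theta_{a0}$ plus $\partial^{-1}$ of the right side of \eqref{eq:ua}. By (a) and (b), that right side equals $\dot u_a^0+O(\sqrt\eta)$. So the new $u_a$ is within $O(\sqrt\eta)$ of $u_a^0$ in $C^1$.

For small $\eta$, this map is continuous and sends $\mathcal U$ into a relatively compact subset of $\mathcal U$. By Schauder's theorem it has a fixed point, which solves \eqref{eq:ua} and \eqref{eq:vk}. The right sides are continuous, so the solution is $C^1$.

Give oscillator $k$ the input $u_k=\epsilon v_k$ and the scale $\tau$ from (b), so that $\zeta(v_k)=b\tilde z_k$. Then \eqref{eq:ua} and \eqref{eq:vk} read $\dot{\bm u}=-K\tilde{\bm z}$, where
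\begin{align*}
K_{aa}&=\sqrt\eta,&K_{ak}&=bp_k^2\theta_{ak},\\
K_{ka}&=\epsilon\eta w_a\theta_{ak},&K_{kk}&=\epsilon b(p_k^2+\eta\lambda_k),
\end{align*}
and all other entries are zero. Multiplying row $a$ by $\epsilon\eta w_a$ and row $k$ by $bp_k^2$ makes $K$ symmetric, with a positive diagonal. Normalizing that diagonal gives $K=\Gamma_1(I+\Xi)\Gamma_2$. Here $\Xi$ is symmetric, and its only nonzero entries satisfy
\[
\Xi_{ak}^2=\Xi_{ka}^2=\frac{K_{ak}K_{ka}}{K_{aa}K_{kk}}=O(\sqrt\eta).
\]
For small $\eta$, every $\varphi(u_j)$ is nonconstant. The number $n_0$ does not depend on $\eta$, so the lemma follows.
\end{IEEEproof}

\emph{Construction of the CDN.} It remains to turn \eqref{eq:core}, whose couplings may be negative, into a CDN with $N=2n_0$ nodes. Put $\bm Q=\rho(I+\Xi)$ for the heuristic and $\bm Q=\rho(I+\Xi)^{1/2}$ for the dual algorithm. Define
\begin{gather*}
\bm Y=\frac{1-\rho}{N}\bm1\bm1^T+\frac12\diag(\rho\bm1-\bm Q\bm1),\\
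\bm C=\begin{pmatrix}\bm Y+\bm Q&\bm Y\\\bm Y&\bm Y+\bm Q\end{pmatrix}.
\end{gather*}
The matrix $\bm C$ is symmetric and its rows sum to one. As $\Xi\to0$, it tends to $\rho I+\frac{1-\rho}N\bm1\bm1^T$. So for small $\Xi$ it is positive definite, its entries are positive, and $C_{ii}>\rho$. It maps a vector $(\bm y,-\bm y)$ to $(\bm Q\bm y,-\bm Q\bm y)$.

Give node $n_0+j$ the input $-u_j$, and the same scale and diagonal entries of $\Gamma_1,\Gamma_2$ as node $j$. Since $\varphi(-u)=1-\varphi(u)$, its centered output is $-\tilde z_j$. From now on $\bm u$, $\tilde{\bm z}$, $\Gamma_1$ and $\Gamma_2$ denote the doubled objects. Let $\bar z_j\in(0,1)$ be the mean of $x_j=\varphi(u_j)$. Choose
\[
\bm A=\Gamma_2\bm1,\qquad\bm T=\bm C\,\Gamma_2\bar{\bm z}>\bm0 .
\]
Then $\bm S-\bm T=\bm C\,\Gamma_2\tilde{\bm z}$.

For the heuristic, take $\beta_j=(\Gamma_1)_{jj}/\rho$. Equation \eqref{eq:core} becomes $\dot u_j=-\beta_j(S_j-T_j)$, which is \eqref{eq:greedy}.

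For the dual algorithm, take $\alpha_i=\rho^{-2}$ and
\[
\bm\mu=\bar\mu\bm1+\rho^{-2}\,\partial^{-1}(\bm S-\bm T),
\]
with $\bar\mu$ large. Then $\bm\mu>\bm0$. Since $g_i\equiv0$, we have $\partial G_i(\mu_i)=\{T_i\}$, and \eqref{eq:mu} holds. By \eqref{eq:core},
\[
\Gamma_1\bm C\dot{\bm\mu}=\rho^{-2}\Gamma_1\bm C^2\Gamma_2\tilde{\bm z}=-\dot{\bm u}.
\]
So $u_j=b_j-(\Gamma_1)_{jj}(\bm C\bm\mu)_j$ for constants $b_j$, which exceed $\frac12$ when $\bar\mu$ is large. For the cost \eqref{eq:h}, the minimizer in \eqref{eq:x} is the projection onto $[0,1]$ of
\[
1+\frac{d_j}{2A_j}-\frac{(\bm C\bm\mu)_j}{2\gamma_jA_j}.
\]
Choose $\gamma_j=1/(2A_j(\Gamma_1)_{jj})$ and $d_j=A_j(2b_j-1)>0$. The minimizer is then $\varphi(u_j)$, so \eqref{eq:x} holds.

In both cases $\bm S-\bm T$ is periodic with mean zero. It does not vanish identically, because $\dot{\bm u}$ does not. Hence some proxy is overloaded in every period. \hfill$\blacksquare$

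\subsection{Proof of Theorem \ref{thm:hidden}}\label{app:hidden}
Use the CDNs of Appendix \ref{app:converse}. The constant $\bm x=\bar{\bm z}\in(0,1)^N$ gives $\bm S=\bm T$, so it is a rest point of the heuristic. For the dual algorithm, the prices that produce it solve $\Gamma_1\bm C\bm\mu^*=\bm b+\frac12\bm1-\bar{\bm z}$. They equal $\bar\mu\bm1$ plus a vector that does not depend on $\bar\mu$. So they are positive for large $\bar\mu$, and we again have an equilibrium. Neither equilibrium depends on the gains or step sizes.

In both cases the linearization has the form
\[
\dot{\bm x}=-\Gamma\bm M\diag(\bm A)\,\bm z,
\]
where $\Gamma$ is a positive diagonal matrix and $\bm M$ is positive definite. Indeed, $\bm M=\bm C$ for the heuristic and $\bm M=\bm C\diag(\alpha_i)\bm C$ for the dual algorithm. In the latter case the deviations of $\bm x$ and $\bm\mu$ determine each other, since $\bm C$ is invertible.

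Let $\mathcal K_j(s)=m_j^{-1}\int_0^\infty e^{-st}\PP(L_j>t)\,dt$. This function is bounded and continuous on $\operatorname{Re}s\ge0$, and analytic in the interior. We have $\mathcal K_j(0)=1$, and for real $\omega\ne0$,
\[
\operatorname{Re}\mathcal K_j(\ii\omega)=\frac{\sigma(\tau_j\omega)}{\tau_jm\omega}>0 .
\]
By the Poisson formula, $\operatorname{Re}\mathcal K_j>0$ on the closed half-plane.

Suppose that $s$ is a characteristic root with $\operatorname{Re}s\ge0$ and mode $\bm\xi\ne\bm0$. Put $y_j=A_j\mathcal K_j(s)\xi_j$, so that $\bm y\ne\bm0$ and $s\bm\xi=-\Gamma\bm M\bm y$. Then
\[
s\sum_j\frac{|y_j|^2}{\Gamma_{jj}A_j\mathcal K_j(s)}=-\bm y^*\bm M\bm y<0 .
\]
The sum has positive real part. Hence $\operatorname{Re}s<0$, a contradiction. \hfill$\blacksquare$

\end{document}
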